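\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\To}{\Rightarrow}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\large\bf When Is the Second Sequent Necessary?\\
The Subformula Property for Three-valued Logics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\noindent{\bf Abstract:} Bisequent calculi secure the subformula property for three-valued logics by passing from sequents to pairs of sequents. We ask when ordinary sequents, with their usual meaning, would suffice. A calculus may be any set of admissible schematic rules of bounded depth; restricted contexts and analytic cut are allowed. For a finite matrix with a conservative binary primitive connective, such as the maximum, a calculus of this kind with the subformula property exists exactly when the logic is self-extensional. Hence there is none for {\bf K$_3$}, {\bf LP}, {\bf \L$_3$}, {\bf RM$_3$} or the weak Kleene logics in their usual languages. For arbitrary finite matrices with finitely many connectives we prove that existence is decidable, both in this format and for finite context-independent calculi. With three values the latter problem reduces to an inspection of the truth tables. The method also gives a limitation of bisequents in the four-valued case.

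\smallskip
\noindent{\bf Keywords:} Sequent Calculus, Bisequent Calculus, Subformula Property, Three-valued Logic, Self-extensionality
\end{quote}

\section{Introduction}\label{Intro}

This paper determines which finite-valued logics, and in particular which three-valued ones, have an ordinary sequent calculus (SC) with the subformula property and rules of bounded depth. The question is suggested by the bisequent calculus (BSC) of Indrzejczak and Petrukhin \cite{IP}. They contrast BSC with the calculi of Avron \cite{Avron} and of Avron, Ben-Naim and Konikowska \cite{ABK}, which use ordinary sequents but have special rules for negated formulae. BSC has the subformula property in its original sense, and the second sequent is described in \cite{IP} as the price to be paid. Does one have to pay it?

The general methods known for finite-valued logics either enrich the sequents or liberalise the notion of subformula (see \cite{CMV}, and \cite{Greati} for a comparison of the two strategies). The negative results known to us concern narrow formats. By results of Avron and Lev \cite{AL}, a genuinely three-valued logic has no canonical calculus. Bonzio and Pra Baldi \cite{BP}, whose work is closest to ours, rule out `standard' calculi for a family of paraconsistent logics including {\bf LP} and {\bf PWK}. In both cases the axioms are identities and a logical rule introduces exactly one connective. This leaves out much of what makes SC work for non-classical logics, such as rules with many principal formulae or rules which transform their contexts. Lahav and Zohar \cite{LZ} give a sufficient condition for a \emph{given} context-independent calculus to be analytic. Our problem is whether a given logic has \emph{any} analytic calculus.

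We keep the usual meaning of sequents and allow all admissible schematic rules, provided only that their depth is bounded. For finite matrices with finitely many connectives we prove the following.
\begin{enumerate}\itemsep=0pt
\item If some binary primitive connective always returns one of its arguments, then an SC with the subformula property exists iff interderivable formulae are interchangeable in all contexts (Theorems \ref{Neg} and \ref{Crit}).
\item In general, such an SC exists iff a computable finite graph has no cycle (Theorem \ref{Crit}). The calculus obtained may have infinitely many rules.
\item It is also decidable whether there is a \emph{finite} SC with the subformula property whose rules are context-independent, like those of BSC (Theorem \ref{Fin}). For three values we give an explicit test on the truth tables (Theorem \ref{Test}).
\end{enumerate}
This settles the question for the logics named in \cite{IP}. Finite context-independent calculi exist for {\bf I$^1$}, {\bf I$^2$}, {\bf P$^1$}, {\bf P$^2$} and Pa\l asi\'nska's two matrices. The logic {\bf G$_3$} has an SC with the subformula property, but only with unboundedly many implications in a rule (Theorem \ref{Godel}). None of the other logics has one, even in our widest format.

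Section \ref{Logics} fixes the terminology. Section \ref{Kleene} introduces calculi and treats {\bf K$_3$}, {\bf LP} and their relatives. Section \ref{Other} gives the general criterion, Section \ref{Pure} deals with context-independent calculi, and Section \ref{G} with {\bf G$_3$}. Section \ref{Four} explains a difficulty with four-valued logics reported in \cite{IP}. Section \ref{End} says what is left open.

\section{Logics}\label{Logics}

Throughout, a language has finitely many connectives. A matrix $M=\langle\A,D\rangle$ consists of a finite algebra $\A$ with carrier $A$ and a nonempty proper subset $D$ of designated values. Valuations are homomorphisms from the algebra $\Fm$ of formulae to $\A$. Variables have depth 0, constants have depth 1, and each further level of connectives adds 1. A finite set of formulae is \emph{closed} if it contains all subformulae of its members.

A sequent $\Gamma\To\Delta$ is a pair of finite sets of formulae. A valuation \emph{falsifies} it if it designates all members of $\Gamma$ and no member of $\Delta$, and it is \emph{valid} if no valuation does. It is \emph{saturated} if $\Gamma\cup\Delta$ is closed. Its size is $|\Gamma|+|\Delta|$. Inclusions and unions of sequents are taken side by side.

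A \emph{context} $C$ is a formula with one occurrence of a hole. Its \emph{length} is the number of connectives above the hole, and its \emph{parameters} are the other arguments of these connectives. We write $C_i$ for the part of $C$ formed by the innermost $i$ of them, and $C^m$ for $C$ nested $m$ times. (The contexts of a rule are, as usual, its sets of side formulae.) A \emph{translation} of an algebra is a map obtained from a primitive operation by fixing all arguments but one.

For values, $a\equiv b$ means that both or neither are designated, and $a\approx b$ means $a=b$. For formulae, $\varphi\equiv\psi$ and $\varphi\approx\psi$ mean that the respective relation holds under every valuation. Thus $\equiv$ is interderivability and $\approx$ is a congruence contained in it. The logic is \emph{self-extensional} if $\alpha\equiv\beta$ implies $E[\alpha]\equiv E[\beta]$ for every context $E$.

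We assume that matrices are \emph{reduced}: for any $a\neq b$ some composition of translations, possibly empty, sends exactly one of them into $D$. This is no loss, since inseparable values can be effectively identified without changing the valid sequents. Taking fresh variables as parameters we obtain:
\begin{equation}\label{sep}
\text{if }\alpha\not\approx\beta,\text{ then }E[\alpha]\not\equiv E[\beta]\text{ for some context }E.
\end{equation}

The logics named in \cite{IP} have values $0<u<1$ and reduced matrices. We recall only what we need.

\smallskip
(I) Most of them have Kleene's negation, which swaps 0 and 1 and fixes $u$, and a disjunction which is classical on $\{0,1\}$ and \emph{conservative}, i.e. $a\vee b\in\{a,b\}$. Here $D=\{1\}$ or $D=\{1,u\}$. This group contains {\bf K$_3$}, {\bf LP}, {\bf K$_3^{\bf w}$}, {\bf PWK}, {\bf K$_3^\rightarrow$}, {\bf K$_3^\leftarrow$}, {\bf \L$_3$}, {\bf GM$_3$}, {\bf S$_3$}, {\bf RM$_3$}, {\bf PCont}, {\bf J$_3$} and all other results of adding an implication to the strong Kleene connectives.

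\smallskip
(II) Post's {\bf P$_3$} has $D=\{1\}$, $\vee=\max$ and the negation $1\mapsto u\mapsto 0\mapsto 1$. In {\bf G$_3$} we have $D=\{1\}$, $\wedge=\min$, $\vee=\max$, $a\to b=1$ if $a\leq b$ and $a\to b=b$ otherwise, and $\neg a=a\to 0$. The logic {\bf G$_3'$} has the same binary connectives, $D=\{1,u\}$, $\neg 1=0$ and $\neg u=\neg 0=1$.

\smallskip
(III) In {\bf I$^1$} and {\bf I$^2$} we have $D=\{1\}$, and in {\bf P$^1$} and {\bf P$^2$} we have $D=\{1,u\}$. In all four the value of a binary connective depends only on which arguments are designated,\footnote{As in Sections 4 and 7 of \cite{IP}, the connectives with subscript $C$ belong to {\bf I$^1$}, {\bf I$^2$}; those with subscript $Se$ belong to {\bf P$^1$}, {\bf P$^2$}.} and negation sends the two equivalent values to inequivalent ones. Pa\l asi\'nska's matrices have $D=\{1\}$ and one connective each: $a\circ_1b=u$ if $a\neq u$ and $b=0$; $a\circ_2b=u$ if $a=1$ and $b=0$; all other entries are 1.

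\section{Sequent Calculi for K$_3$ (and Its Relatives)}\label{Kleene}

A \emph{rule} $S_1,\ldots,S_k/S$ consists of $k\geq0$ premisses and a conclusion. It is \emph{admissible} if every substitution which makes all premisses valid makes the conclusion valid. A \emph{calculus of depth $d$} is any set, finite or infinite, of admissible rules whose formulae have depth at most $d$. A \emph{calculus} is a calculus of some depth. Proofs are built from substitution instances of rules. A proof is \emph{analytic} if it contains only subformulae of its end-sequent, and a calculus is \emph{analytic} if every valid sequent has an analytic proof. This is the weakest usual form of the subformula property.

The format is generous. A schema with contexts, plain like $\Gamma$ or decorated like $\neg\Gamma$ or $\varphi\to\Gamma$, stands for the rules obtained by filling the contexts with distinct variables, and these have bounded depth. If a system of schemata derives exactly the valid sequents, its rules are admissible, since valid premisses are derivable and then so is the conclusion. Thus every adequate finite system of schemata is a calculus in our sense, however it distributes contexts among premisses. Multisets and lists are covered by forgetting order and multiplicity. Restricting the use of an admissible rule, as with analytic cut, only removes proofs.

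Some bound is needed, or else all valid sequents could be taken as axioms. What the bound excludes are rules whose admissibility rests on inspecting whole formulae, such as those with variable-inclusion provisos in \cite{CC}.

A rule of depth $d$ sees only the top $d$ levels of a formula. To exploit this, let $\Phi$ be closed, choose distinct variables $x_\varphi$ for $\varphi\in\Phi$, and let $\eps$ be the substitution $x_\varphi\mapsto\varphi$. A \emph{truncation} of $\varphi\in\Phi$ is a formula $t$ in these variables with $\eps(t)=\varphi$. If $v$ maps $\Phi$ to formulae or to values, $\hat v(t)$ is the formula or value obtained from $t$ by assigning $v(\psi)$ to each $x_\psi$. We call $v$ \emph{$d$-coherent} if
\[
\hat v(t)\equiv v(\varphi)\quad\text{for every $\varphi\in\Phi$ and every truncation $t$ of $\varphi$ of depth at most $d$.}
\]

\begin{lemma}\label{Coh}
Let $v:\Phi\to\Fm$ be $d$-coherent. If $S$ has a proof in a calculus of depth $d$ which uses only formulae from $\Phi$, then $v(S)$ is valid.
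\end{lemma}
\begin{proof}
By induction on the proof. Let the last step be the instance of $S_1,\ldots,S_k/S_0$ under a substitution $s$. For each variable $p$ of the rule we have $s(p)\in\Phi$; put $s'(p)=v(s(p))$. If $t$ is a formula of the rule, renaming each $p$ as $x_{s(p)}$ turns it into a truncation of $s(t)$, so $s'(t)\equiv v(s(t))$. Hence $s'(S_i)$ is valid iff $v(s(S_i))$ is, for $0\leq i\leq k$. The claim follows from the induction hypothesis and admissibility.
\end{proof}

Suppose that $\vee$ is a conservative binary connective of the language. Put $\pi_0=p$ and $\pi_{j+1}=\pi_j\vee\pi_j$, so that $\pi_j\approx p$.

\begin{lemma}\label{Tower}
Let $E$ be a context not containing $p$. If $E[\pi_{d+1}]\To E[p]$ has an analytic proof in a calculus of depth $d$, then $E[\beta]\To E[\alpha]$ is valid whenever $\alpha\equiv\beta$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the set of subformulae of the sequent. Put $v(\varphi)=\varphi$ if $p$ does not occur in $\varphi$, and
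\[
v(E_i[p])=E_i[\alpha]\ \ (i\geq0),\qquad v(\pi_j)=\beta\ \ (j\geq1),\qquad v(E_i[\pi_{d+1}])=E_i[\beta]\ \ (i\geq1).
\]
These three cases are disjoint: $p$ occurs once in the first, in two arguments in the second, and several times within one argument in the third.

Let $t$ be a truncation of $\varphi$ of depth at most $d$. If $p$ does not occur in $\varphi$, or $\varphi=E_i[p]$, then $\hat v(t)=v(\varphi)$. If $\varphi=\pi_j$ with $j\geq1$, then $\hat v(t)$ is built from $\alpha$ and $\beta$ by $\vee$. It always takes the value of one of them, so $\hat v(t)\equiv\beta$. If $\varphi=E_i[\pi_{d+1}]$, then $t$ is too shallow to contain $x_p$. Thus $\hat v(t)=E_i[\beta']$ with $\beta'$ built from $\beta$ alone by $\vee$, and $\hat v(t)\approx v(\varphi)$. So $v$ is $d$-coherent and Lemma \ref{Coh} applies.
\end{proof}

\begin{theorem}\label{Neg}
If a matrix has a conservative binary connective and an analytic calculus, then its logic is self-extensional. In particular, no logic of group (I) has an analytic calculus, and neither has {\bf P$_3$} or {\bf G$_3'$}. In a calculus of depth $d$ for any of them the valid sequent $\neg\pi_{d+1}\To\neg p$ has no analytic proof.
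\end{theorem}
\begin{proof}
The sequent in Lemma \ref{Tower} is valid, which gives the first claim. For the rest it suffices to find $\alpha\equiv\beta$ with $\neg\alpha\not\equiv\neg\beta$.

In group (I), $q\vee\neg q$ has value $u$ if $q$ has, and 1 otherwise. If $D=\{1,u\}$, take $q\vee\neg q$ and $r\vee\neg r$. If $D=\{1\}$, take their negations. In {\bf P$_3$} the formula $\tau=q\vee\neg q\vee\neg\neg q$ is constantly 1; take $\neg\tau$ and $\neg\neg\tau$. In {\bf G$_3'$} take $q\to q$ and $q\vee(q\to r)$. The former is constantly 1, while the latter is never 0 and has value $u$ for $q=u$, $r=0$.
\end{proof}

The offending sequent has one formula on each side, so the result covers single-conclusion calculi too.

\section{Sequent Calculi for Other Logics}\label{Other}

The formulae $\pi_j$ keep the difference between $\alpha$ and $\beta$ alive, but invisible, through arbitrarily many levels. We now show that this is the only obstacle to analyticity.

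Fix distinct variables $y_a$ for $a\in A$. Let $\Fm_A$ be the algebra of formulae in these variables and let $h_0:\Fm_A\to\A$ send $y_a$ to $a$. If $\B$ is one of $\Fm$, $\Fm_A$, $\A$, define a directed graph $G(\B)$ as follows. Its vertices are the pairs $(a,b)$ of elements with $a\equiv b$ and $a\not\approx b$, taken up to $\approx$. There is an edge from $(a,b)$ to $(a',b')$ if some translation $f$ has $f(a)\approx a'$ and $f(b)\approx b'$. Loops count as cycles. Acyclicity is an analogue of definiteness for automata \cite{PRS}, and we borrow the graph of pairs from automata theory.

Modulo $\approx$, the algebra $\Fm_A$ consists of the $|A|$-ary term operations of $\A$. Hence $G(\Fm_A)$ is finite and computable.

In the next lemma either $\B=\Fm$ and $g$ is the identity, or $\B=\A$, $g=h_0$ and all formulae and contexts are taken over $\Fm_A$.

\begin{lemma}\label{Cycle}
Suppose that $(g(\alpha),g(\beta))$ lies on a cycle of $G(\B)$. For every context $E$, closed set $\Phi_0$ and number $d$ there are a closed set $\Phi\supseteq\Phi_0$, a formula $\theta\in\Phi$ and a $d$-coherent map $v:\Phi\to\B$ such that $v$ agrees with $g$ on $\Phi_0$, $g(\theta)\approx g(E[\alpha])$ and $v(\theta)\approx g(E[\beta])$.
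\end{lemma}
\begin{proof}
Since $g$ is onto, the translations along the cycle give a context $C$ of positive length with
\[
g(C[\alpha])\approx g(\alpha),\qquad g(C[\beta])\approx g(\beta),\qquad g(C_i[\alpha])\equiv g(C_i[\beta])\ \text{ for all }i.
\]
Every $C^m$ inherits these properties. Choose $m\geq1$ so that $\chi=C^m[\alpha]$ is deeper than all members of $\Phi_0$ and all parameters of $C$ and $E$. Let $\theta=E[C^d[\chi]]$, and let $\Phi$ consist of $\Phi_0$ and the subformulae of $\theta$. Then $\chi$ occurs exactly once in $\theta$ and in no member of $\Phi_0$. Put $v(\varphi)=g(\varphi^*)$, where $\varphi^*$ results from $\varphi$ by replacing $\chi$ with $\beta$. Only coherence remains to be checked.

Let $t$ be a truncation of $\varphi$ of depth at most $d$. If $\chi$ does not occur in $\varphi$, or occurs in some $\psi$ such that $x_\psi$ is in $t$, then $\hat v(t)=v(\varphi)$. Otherwise the main connective of $\chi$ is one of the connectives of $t$. Then $\varphi=(C^d)_i[\chi]$ for some $i<d$, and
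\[
\hat v(t)=g(\varphi)\approx g((C^d)_i[\alpha])\equiv g((C^d)_i[\beta])=v(\varphi).\qedhere
\]
\end{proof}

\begin{lemma}\label{Global}
Let $\B$ be $\Fm$ or $\A$, and suppose that $G(\B)$ has no walk with $d$ edges. If $v:\Phi\to\B$ is $(d+1)$-coherent, then some homomorphism $g:\Fm\to\B$ satisfies $g(\varphi)\equiv v(\varphi)$ for all $\varphi\in\Phi$.
\end{lemma}
\begin{proof}
We show that $\hat v(t)\equiv v(\eps(t))$ for \emph{all} truncations $t$, by induction on the number of occurrences of connectives. We may assume that $t$ has depth greater than $d+1$. Then $t=K[t_0]$, where $t_0$ has depth 1 and $K$ has length at least $d+1$. Let $\psi=\eps(t_0)$, and for $i\leq d$ put
\[
a_i=\hat v(K_i[t_0]),\qquad b_i=\hat v(K_i[x_\psi]).
\]
Both $K_i[t_0]$ and $K_i[x_\psi]$ are truncations of the same formula and have fewer connectives than $t$. So $a_i\equiv b_i$ by the induction hypothesis. Each pair $(a_i,b_i)$ is sent to the next by a translation. As these pairs cannot form a walk, $a_i\approx b_i$ for some $i\leq d$. Therefore $\hat v(t)\approx\hat v(K[x_\psi])\equiv v(\eps(t))$, again by the induction hypothesis.

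Now let $g(p)=v(p)$ for the variables $p\in\Phi$, and apply the claim to the truncation of $\varphi$ obtained by renaming each $p$ as $x_p$.
\end{proof}

The \emph{saturation rules} are the cuts on immediate subformulae:
\[
\dfrac{\Gamma\To\Delta,\varphi_i\qquad\varphi_i,\Gamma\To\Delta}{\Gamma\To\Delta}\qquad\text{where }c(\varphi_1,\ldots,\varphi_k)\in\Gamma\cup\Delta.
\]
They form finitely many admissible schemata of depth 1. Read upwards, they reduce any valid sequent to valid saturated sequents composed of its subformulae.

\begin{theorem}\label{Crit}
For a finite matrix the following are equivalent, and it is decidable whether they hold:
\begin{enumerate}\itemsep=0pt
\item[(a)] there is an analytic calculus;
\item[(b)] $G(\Fm_A)$ has no cycle;
\item[(c)] there is a complete calculus in each rule of which the premisses consist of subformulae of the conclusion.
\end{enumerate}
They hold whenever the logic is self-extensional.
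\end{theorem}
\begin{proof}
Clearly (c) implies (a), and (b) is decidable. If the logic is self-extensional, then $G(\Fm_A)$ has no vertices, by (\ref{sep}).

\emph{From (a) to (b).} Suppose that $(\alpha,\beta)$ lies on a cycle of $G(\Fm_A)$, and hence of $G(\Fm)$. Choose $E$ by (\ref{sep}). Apply Lemma \ref{Cycle} with $d$ the depth of the calculus and $\Phi_0$ the set of subformulae of $E[\alpha]$. Both $\theta\To E[\alpha]$ and $E[\alpha]\To\theta$ are valid, so they have proofs within $\Phi$. Lemma \ref{Coh} gives $E[\beta]\approx v(\theta)\equiv v(E[\alpha])=E[\alpha]$, a contradiction.

\emph{From (b) to (c).} Let $d$ be the number of vertices of $G(\Fm_A)$. This graph has no walk with $d$ edges, and we claim that $G(\Fm)$ has none either. Given such a walk, take a valuation $h$ which distinguishes the two formulae of its last vertex, and substitute $y_{h(p)}$ for each variable $p$ in all its vertices and translations. This preserves $\equiv$ and $\approx$. The last pair is now distinguished by $h_0$, hence so are all earlier pairs, and we obtain a walk in $G(\Fm_A)$. This proves the claim.

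Let $S$ be a valid saturated sequent $\Gamma\To\Delta$. For $\varphi\in\Gamma\cup\Delta$ let $T(\varphi)$ be the finite set of its truncations of depth at most $d+1$. Consider the rule
\[
(R_S)\quad\dfrac{t\To x_\varphi\qquad x_\varphi\To t\qquad(\text{for all }\varphi\in\Gamma\cup\Delta\text{ and }t\in T(\varphi))}{\bigcup_{\varphi\in\Gamma}T(\varphi)\To\bigcup_{\varphi\in\Delta}T(\varphi)}
\]
Suppose that a substitution $s$ makes its premisses valid. Then $v(\varphi)=s(x_\varphi)$ is $(d+1)$-coherent, so by Lemma \ref{Global} it agrees up to $\equiv$ with a substitution $g$. Since $g(S)$ is valid, so is $v(S)$, and $v(S)$ is contained in the $s$-instance of the conclusion. Thus $(R_S)$ is admissible.

The $\eps$-instance of $(R_S)$ derives $S$ from sequents $\varphi\To\varphi$. Hence the rules $(R_S)$, the saturation rules and the axiom $p\To p$ form a complete calculus of depth $d+1$ as required.
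\end{proof}

For example, {\bf \L$_3$} has no analytic calculus even with $\neg$ and $\to$ as its only primitives. Indeed, for a variable $y$ the pair $(y,\neg(y\to\neg y))$ is a vertex, and the translation $x\mapsto(y\to y)\to x$ gives a loop on it.

\section{Context-independent Calculi}\label{Pure}

The rules $(R_S)$ show that our obstacle is the only one, but nobody would use them for proof search. We therefore turn to calculi as well behaved as BSC. A calculus is \emph{finite and context-independent} if it is generated by finitely many rules, each of which may be used with an arbitrary sequent added to all its premisses and to its conclusion. These are essentially the pure calculi of \cite{LZ}.

A \emph{basis} is a finite set of valid sequents such that every valid saturated sequent contains a substitution instance of one of them. The first lemma is the familiar passage from pure rules to multiple-conclusion axioms (cf. \cite{SS,LZ}).

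\begin{lemma}\label{Basis}
There is a finite context-independent analytic calculus iff there is a basis.
\end{lemma}
\begin{proof}
Given a basis, take its members, with arbitrary contexts, as axioms and add the saturation rules.

Conversely, take a generating rule $S_1,\ldots,S_k/S$, choose one formula from each premiss, and add each chosen formula to the opposite side of $S$. The result is valid, since using the added formulae as the context gives every premiss a formula on both sides. There are finitely many sequents of this kind. Let $U$ be valid and saturated. In an analytic proof of $U$ some sequent is contained in $U$ although none of its premisses is. The context of that step is contained in $U$, and all formulae of the proof occur in $U$. So the active part of each premiss has a formula which stands on the opposite side in $U$. Thus $U$ contains an instance of one of our sequents.
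\end{proof}

The second lemma lets us use the variables $y_a$ as names of values.

\begin{lemma}\label{Names}
There is a saturated sequent $S_A$ over $\Fm_A$, falsified by $h_0$, such that every invalid sequent containing $S_A$ is falsified by a valuation extending $h_0$.
\end{lemma}
\begin{proof}
Take a closed subset of $\Fm_A$ which meets every $\approx$-class of $\Fm_A$. Put the formulae designated by $h_0$ in the antecedent and the others in the succedent. If $h$ falsifies this sequent, then $h(\varphi)\equiv h_0(\varphi)$ for all $\varphi\in\Fm_A$. So $h(\varphi)=h(\psi)$ implies $h_0(E[\varphi])\equiv h_0(E[\psi])$ for all contexts $E$ over $\Fm_A$, whence $h_0(\varphi)=h_0(\psi)$, the matrix being reduced. Thus $f(h(\varphi))=h_0(\varphi)$ defines a homomorphism from a subalgebra of $\A$ onto $\A$. By finiteness $f$ is an automorphism, and $f(a)\equiv a$ for all $a$. Then $f\circ h$ extends $h_0$ and falsifies the same sequents as $h$.
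\end{proof}

A finite family of relations on $A$ has \emph{finite duality} if there is $k$ such that every unsolvable finite system of constraints $R(p_1,\ldots,p_n)$, with $R$ in the family, has an unsolvable subsystem of at most $k$ constraints. Larose, Loten and Tardif proved that this property of a family is decidable \cite[Theorems 2.5 and 6.1]{LLT}.

Let $d$ be the number of vertices of $G(\A)$, and let $n\geq1$ bound the number of variables in a formula of depth at most $d+1$. There are finitely many saturated sequents of depth at most $d+1$ in $n$ fixed variables. Each defines a relation, the set of $n$-tuples of values which falsify it. Let $\mathcal R$ be the family of these relations.

\begin{theorem}\label{Fin}
A finite matrix has a finite context-independent analytic calculus iff $G(\A)$ has no cycle and $\mathcal R$ has finite duality. Hence this property is decidable.
\end{theorem}
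\begin{proof}
Suppose that there is a basis whose members have depth and size at most $k$. Assume that $(a,b)$ lies on a cycle of $G(\A)$. Choose $E$ over $\Fm_A$ with $h_0(E[y_a])\not\equiv h_0(E[y_b])$. Lemma \ref{Cycle}, applied to $y_a$, $y_b$, $E$ and the formulae of $S_A$, gives a $k$-coherent $v:\Phi\to A$ and $\theta\in\Phi$ with $v(\theta)\not\equiv h_0(\theta)$. Let $U$ have the members of $\Phi$ designated by $v$ in its antecedent and the others in its succedent. It contains $S_A$, is over $\Fm_A$, and is not falsified by $h_0$. By Lemma \ref{Names} it is valid, so it contains $s(S)$ for some substitution $s$ and some $S$ in the basis. But by coherence the valuation $p\mapsto v(s(p))$ falsifies $S$, a contradiction.

Next, a system of constraints is unsolvable iff the union of the corresponding sequents is valid. This union is saturated, so if it is valid it contains a valid sequent of size at most $k$, which comes from at most $k$ constraints. Thus $\mathcal R$ has finite duality.

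Conversely, assume both conditions, with $k$ witnessing finite duality. Let $U$ be valid and saturated, with disjoint sides. For each truncation $t$ of depth at most $d+1$ of a formula of $U$, let $S_t$ consist of the subformulae $t'$ of $t$, each placed on the side which $\eps(t')$ occupies in $U$. If $h$ falsified every $S_t$, then $v(\varphi)=h(x_\varphi)$ would be $(d+1)$-coherent and would designate exactly the antecedent of $U$. By Lemma \ref{Global} some valuation would falsify $U$. So the $S_t$ form an unsolvable system of constraints, and at most $k$ of them have a valid union. The $\eps$-instance of this union is contained in $U$. Up to renaming there are finitely many valid unions of this kind, and together with $p\To p$ they form a basis.
\end{proof}

In \cite{IP} the rules of BSC are read off the shapes of regions in truth tables. For three values our criterion can be put in similar terms. Let $H$ be the two-element set among $D$ and $A\setminus D$, and let $e$ be the remaining value. For $z\in H$ let $\bar z$ be the other element of $H$.

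Divide the table of a $k$-ary connective $c$ into \emph{cells}: tuples $\vec a,\vec b\in A^k$ lie in the same cell iff $a_i\equiv b_i$ for all $i$ and $c(\vec a)\equiv c(\vec b)$. A set $R$ of tuples is \emph{$z$-closed} if, whenever $z$ is the $i$-th coordinate of some member of $R$, changing the $i$-th coordinate of any member to $z$ gives a member of $R$.

\begin{theorem}\label{Test}
A reduced three-element matrix has a finite context-independent analytic calculus iff every connective is constant on each of its cells and there is $z\in H$ such that all cells of all connectives are $z$-closed.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $r\geq1$ bound the arities. We show that the valid sequents of depth at most $r+2$ and size at most $(r+1)(r+2)$, taken up to renaming, form a basis. Let $U$ be a saturated sequent containing no instance of them, and let $\Phi$ be its set of formulae. Its sides are disjoint, and we have to falsify it.

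For a set $X$ of non-variable members of $\Phi$, call $v:\Phi\to A$ \emph{$X$-correct} if it designates exactly the antecedent of $U$ and $v(c(\psi_1,\ldots,\psi_k))=c(v(\psi_1),\ldots,v(\psi_k))$ whenever $c(\psi_1,\ldots,\psi_k)\in X$. Such a map exists if $|X|\leq r+2$. To see this, put $t_\varphi=c(t_{\psi_1},\ldots,t_{\psi_k})$ for $\varphi=c(\psi_1,\ldots,\psi_k)\in X$, and $t_\varphi=x_\varphi$ otherwise. Take the $t_\varphi$ for the members of $X$ and their immediate subformulae, each on the side of $\varphi$ in $U$. This sequent is within the bounds and its $\eps$-instance is contained in $U$, so some $h$ falsifies it. Put $v(\varphi)=h(t_\varphi)$ for these $\varphi$, and give the other formulae any values suiting their sides.

Let $\varphi=c(\psi_1,\ldots,\psi_k)\in\Phi$ and write $\psi_{k+1}=\varphi$. All $\{\varphi\}$-correct maps send $(\psi_1,\ldots,\psi_k)$ into the same cell $R$. Put $R_\varphi=\{(\vec a,c(\vec a)):\vec a\in R\}$. This set is $z$-closed, because $R$ is and $c$ is constant on $R$. Say that $\varphi$ \emph{forces} $\psi_i$ if the $i$-th coordinate is $\bar z$ throughout $R_\varphi$. Now define $v(\psi)=e$ if the side of $\psi$ in $U$ requires it, $v(\psi)=\bar z$ if some formula forces $\psi$, and $v(\psi)=z$ otherwise.

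To check $v$ at $\varphi$, let $X$ consist of $\varphi$ and one forcing formula for each $\psi_i$ which is forced by some formula. Then $|X|\leq r+2$. An $X$-correct map sends $(\psi_1,\ldots,\psi_{k+1})$ to a member of $R_\varphi$ which agrees with $v$ wherever $v$ gives $e$ or $\bar z$. In every other coordinate $v$ gives $z$, and $z$ occurs in that coordinate of $R_\varphi$, as otherwise $\varphi$ would force the formula. By $z$-closedness $(v(\psi_1),\ldots,v(\psi_{k+1}))\in R_\varphi$. So $v$ respects the tables throughout $\Phi$ and yields a valuation falsifying $U$.

\emph{Necessity.} Assume that there is a basis. Consider first any $z\in H$ and any cell $R$ which is not $z$-closed. There are a coordinate $i$ in which $z$ occurs in $R$, and a tuple $\vec w\notin R$ with $w_i=z$ which differs from some member of $R$ only at $i$. Let $J$ be a minimal set of coordinates on which $\vec w$ agrees with no member of $R$. Then $i\in J$ and $J\neq\{i\}$; choose $j\in J\setminus\{i\}$. By minimality some member of $R$ agrees with $\vec w$ on $J$ except at $j$, and another agrees with it on $J$ except at $i$. In particular two different values occur in coordinate $j$ of $R$, so $w_j\in H$. Put $z'=\bar w_j$. Then:
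\begin{quote}
among the members of $R$ which agree with $\vec w$ on $J\setminus\{i,j\}$, the coordinates $(i,j)$ take the values $(z,z')$ and $(\bar z,\bar z')$, but never $(z,\bar z')$.
\end{quote}
Call these data a \emph{link from $z$ to $z'$}.

Suppose that for both $z\in H$ some cell is not $z$-closed. Then for each $n\geq1$ there are $z_0,\ldots,z_n\in H$ with a link from $z_{l-1}$ to $z_l$ for $l=1,\ldots,n$. Let $p_0=y_{z_0}$ and $p_n=y_{\bar z_n}$, and let $p_1,\ldots,p_{n-1}$ be fresh variables. For the $l$-th link, with connective $c$ and data $R,\vec w,J,i,j$, form $c(q_1,\ldots,q_k)$, where $q_i=p_{l-1}$, $q_j=p_l$, $q_m=y_{w_m}$ for $m\in J\setminus\{i,j\}$, and the other $q_m$ are fresh. Let $S_l$ consist of this formula and its variables, placed so that $h$ falsifies $S_l$ iff $(h(q_1),\ldots,h(q_k))\in R$.

The union $U$ of $S_A,S_1,\ldots,S_n$ is saturated. It is valid by Lemma \ref{Names}, since a falsifying extension of $h_0$ would give each $p_l$ the value $z_l$, which is impossible for $p_n$. If any $S_l$ is left out, the remaining union is falsified by extending $h_0$ with $p_m\mapsto z_m$ for $m<l$, $p_m\mapsto\bar z_m$ for $m\geq l$, and suitable values of the other fresh variables. So every valid sequent contained in $U$ has, for each $l$, a formula which occurs on that side in $S_l$ alone, and its size is at least $n$. For large $n$ this contradicts the existence of a basis.

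Thus all cells are $z$-closed for one $z$. By changing one coordinate at a time, every member of a cell can be joined within the cell to the unique member which has $z$ wherever possible. If $c$ were not constant on a cell, two members differing in one coordinate would receive different but equivalent values. Then a translation would map $H$ onto $H$ and $G(\A)$ would have a cycle, contrary to Theorem \ref{Fin}.
\end{proof}

All logics of group (III) pass the test. For {\bf I$^1$}, {\bf I$^2$}, {\bf P$^1$}, {\bf P$^2$} the cells of the negations are singletons, and those of the binary connectives are products of $\equiv$-classes on which the value is constant. Pa\l asi\'nska's connectives take only the values 1 and $u$, so they are constant on cells. Their only cell which is not a product is the cell $\{(u,u),(u,0),(0,u)\}$ of $\circ_1$, and it is $u$-closed. For earlier ordinary sequent calculi for {\bf I$^1$} and {\bf P$^1$} see Takano \cite{Takano}; Pa\l asi\'nska's matrices are also treated in \cite{Greati}.

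The choice of primitives matters. The strong Kleene connectives are interdefinable with the stroke $\neg(a\wedge b)$, which is constant on its cells for both choices of $D$. Its only cell which is not a product is $\{(0,0),(0,u),(u,0)\}$ for $D=\{1\}$, and $\{(u,u),(u,1),(1,u)\}$ for $D=\{1,u\}$. The former is 0-closed and the latter $u$-closed. Hence, with the stroke as their sole connective, {\bf K$_3$} and {\bf LP} have finite context-independent analytic calculi, whereas in their usual language they have no analytic calculus at all.

\section{The Case of G$_3$}\label{G}

Only {\bf G$_3$} remains. Let SC-G$_3$ consist of cut, the following axioms with arbitrary contexts,
\[
\begin{array}{lllll}
p\To p\quad & p\wedge q\To p\quad & p\wedge q\To q\quad & p,q\To p\wedge q\quad & p,p\to q\To q\\
p,\neg p\To{}\quad & p\To p\vee q & q\To p\vee q & p\vee q\To p,q & q\To p\to q
\end{array}
\]
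and, for all $n,m\geq0$, the rule
\[
(G)\quad\dfrac{\Gamma,\varphi_1,\ldots,\varphi_n,\chi_1,\ldots,\chi_m\To\psi_1,\ldots,\psi_n}{\Gamma\To\Delta,\varphi_1,\ldots,\varphi_n,\varphi_1\to\psi_1,\ldots,\varphi_n\to\psi_n,\neg\chi_1,\ldots,\neg\chi_m}
\]
The idea of introducing many implications at once in calculi for G\"odel logics is due to Sonobe \cite{Sonobe}. The second part of the next theorem shows that here it cannot be avoided.

\begin{theorem}\label{Godel}
SC-G$_3$ is an analytic calculus for {\bf G$_3$}. In every analytic calculus for {\bf G$_3$} the number of occurrences of $\to$ in a rule is unbounded. In particular, no finite system of schemata with contexts of the forms $\Gamma$ and $\neg\Gamma$ is an analytic calculus for {\bf G$_3$}.
\end{theorem}
\begin{proof}
The map $\kappa$ which sends $u$ to 1 and fixes 0 and 1 is an endomorphism of the algebra. If $h$ falsifies the conclusion of an instance of $(G)$, then $h(\varphi_i)=u$, $h(\psi_i)=0$ and $h(\chi_j)\neq0$, so $\kappa\circ h$ falsifies the premiss. Thus $(G)$ is admissible, and the other rules clearly are.

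Let $S$ have no analytic proof and let $\Phi$ be its set of subformulae. By cut, $S$ extends to a partition $\Gamma\To\Delta$ of $\Phi$ with no proof within $\Phi$. View it as the conclusion of $(G)$, using all negations in $\Delta$ and all implications in $\Delta$ whose antecedents are in $\Delta$. The premiss likewise extends to a partition $\Gamma'\To\Delta'$ of $\Phi$ with no proof within $\Phi$, and $\Gamma\subseteq\Gamma'$. Let $v$ be 1 on $\Gamma$, $u$ on $\Gamma'\setminus\Gamma$ and 0 on $\Delta'$. Neither partition is an axiom, so $v$ respects $\wedge$ and $\vee$, and we have:
\begin{itemize}\itemsep=0pt
\item If $\varphi\to\psi\in\Gamma$, then each of $\Gamma,\Gamma'$ contains $\psi$ if it contains $\varphi$. So $v(\varphi)\leq v(\psi)$.
\item If $\varphi\to\psi\in\Delta$ and $\varphi\in\Gamma$, then $\psi\in\Delta$, and $\psi\in\Gamma'$ iff $\varphi\to\psi\in\Gamma'$. So $v(\varphi\to\psi)=v(\psi)$.
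\item If $\varphi\to\psi\in\Delta$ and $\varphi\in\Delta$, then $v(\varphi)=u$, $v(\psi)=0$, and hence $\varphi\to\psi\in\Delta'$.
\item If $\neg\chi\in\Gamma$, then $\chi\in\Delta'$. If $\neg\chi\in\Delta$, then $\chi\in\Gamma'$ and hence $\neg\chi\in\Delta'$.
\end{itemize}
Thus $v$ respects all the tables and $S$ is invalid.

For the second claim, suppose that every rule of an analytic calculus has fewer than $n$ occurrences of $\to$, where $n\geq2$. Put
\[
\theta=(p_1\wedge\ldots\wedge p_n)\to(q_1\vee\ldots\vee q_n),\qquad
\delta=p_1\vee\ldots\vee p_n\vee(p_1\to q_1)\vee\ldots\vee(p_n\to q_n).
\]
If $\delta$ is not designated, then all $p_i$ have value $u$ and all $q_i$ have value 0, so $\theta$ has value 0. Hence $\theta\To\delta$ is valid. Let $\Phi$ be its set of subformulae, and call a sequent \emph{bad} if it is contained in $\theta\To\Phi\setminus\{\theta\}$. An analytic proof of $\theta\To\delta$ consists of valid sequents and has a step with a bad conclusion and no bad premiss. Let this step be the instance of $S_1,\ldots,S_k/S$ under $s$.

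Choose $i$ such that no subformula $t\to t'$ of the rule is sent by $s$ to $p_i\to q_i$. Let $g$ be the valuation which gives 1 to all $p_j$ and to $q_i$, and 0 to the other $q_j$. Put $v(\theta)=1$. For the other $\varphi\in\Phi$ put $v(\varphi)=u$ if $g(\varphi)=1$, and $v(\varphi)=0$ if $g(\varphi)=0$. Then $\kappa\circ v=g$ on $\Phi$, and $v$ respects the tables at every compound formula of $\Phi$ except $p_i\to q_i$. So the valuation $h(x)=v(s(x))$ satisfies $h(t)=v(s(t))$ for all subformulae $t$ of the rule. Consequently $h$ falsifies $S$ but no $S_j$. Nor does $\kappa\circ h$ falsify any $S_j$, since $g$ does not falsify the valid sequent $s(S_j)$.

Let $s'(x)$ be $r\to r$, $r\vee\neg r$ or $\neg(r\to r)$ according as $h(x)$ is 1, $u$ or 0. On the variables of the rule, a valuation composed with $s'$ is $h$ if it gives $r$ the value $u$, and $\kappa\circ h$ otherwise. So all $s'(S_j)$ are valid and $s'(S)$ is not, contradicting admissibility.
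\end{proof}

\section{Comments on Four-valued Bisequents}\label{Four}

Indrzejczak and Petrukhin report that their uniform treatment does not extend to four-valued logics with one or three designated values \cite[Section 8]{IP}. Our method shows that, as long as bisequents are read in their way, no choice of rules of bounded depth can repair this.

Given $D_1,D_2\subseteq A$, say that $h$ falsifies the bisequent $S\mid S'$ if it falsifies $S$ with respect to $D_1$ and $S'$ with respect to $D_2$. Both the three-valued and the four-valued readings in \cite{IP} are of this form. Admissible rules, calculi and analytic proofs are defined for bisequents exactly as in Section \ref{Kleene}. Consider \L ukasiewicz's algebra on $\{0,\frac13,\frac23,1\}$ with $\neg a=1-a$, $a\to b=\min(1,1-a+b)$ and $\vee=\max$.

\begin{theorem}\label{LFour}
Let $D_1$ be $\{1\}$ or $\{\frac13,\frac23,1\}$, and let $D_2$ be any set of values. For every bisequent calculus of bounded depth for this algebra and this reading, some valid bisequent $\varphi\To\psi\mid{}\To{}$ has no analytic proof.
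\end{theorem}
\begin{proof}
Let $a\equiv b$ now mean that neither $D_1$ nor $D_2$ separates $a$ from $b$, and extend this to formulae as before. Replacing members of a bisequent by equivalent formulae preserves validity. So the proofs of Lemmas \ref{Coh} and \ref{Tower} apply unchanged, with an empty second component added to the sequents in Lemma \ref{Tower}. It suffices to find $\alpha\equiv\beta$ and $E$ such that $E[\beta]\To E[\alpha]$ is invalid with respect to $D_1$.

Put $\mu_0=\neg(q\to q)$, $\mu_1=\neg(q\vee\neg q)$ and $\mu_2=\neg\mu_1\to\mu_1$. Then $\mu_i$ has value 0 if $q$ has value 0 or 1, and value $i/3$ otherwise. Among any three values, two are not separated by $D_2$. So if $D_1=\{1\}$, then $\mu_i\equiv\mu_j$ for some $i<j$; take $\alpha=\mu_i$, $\beta=\mu_j$ and $E=\beta\to[\ ]$. If $D_1=\{\frac13,\frac23,1\}$, then $\neg\mu_i\equiv\neg\mu_j$ for some $i<j$; take $\alpha=\neg\mu_i$, $\beta=\neg\mu_j$ and $E=\neg(\alpha\to[\ ])$. In both cases $q\mapsto\frac13$ falsifies $E[\beta]\To E[\alpha]$.
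\end{proof}

\section{Conclusion}\label{End}

For most of the logics treated in \cite{IP} the price of BSC has to be paid. If sequents keep their usual meaning, rules have bounded depth and the primitive connectives are left as they are, then one sequent cannot give the subformula property, while two can. The exceptions are the logics of group (III) and, in a weaker sense, {\bf G$_3$}.

We have decided the existence of analytic calculi in two formats, a very wide one and a narrow one. Between them lie the finite systems of schemata with restricted contexts, like the usual calculi for intuitionistic logic. Theorems \ref{Neg}, \ref{Test} and \ref{Godel} settle this case, with plain or negated contexts, for the logics of Section \ref{Logics}. We do not know whether it is decidable for arbitrary finite matrices.

\end{document}
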